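# Competitive Resource Allocation for ML Model Training and Deployment under Arbitrary Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that maintains a machine learning (ML) model under concept drift must decide how much to train and when to update each client. We ask how close it can come to a clairvoyant provider that knows all future drift and every learning curve. We assume only that more training, on more recent data, does not increase the loss. The provider observes nothing but the losses of the models it has deployed. When clients are served directly, we show that a policy that spends on training and deployment in proportion to these losses has total cost at most 3 times the clairvoyant optimum, for any number of clients. No deterministic policy achieves a smaller factor. The guarantee extends to hard budgets, to noisy error reports and, under sudden drift, to a limit on training speed. When models travel over an arbitrary network of $n$ nodes, we give a randomized policy with competitive ratio $O(\log n\log\log n)$ and show that $\Omega(\log n)$ is necessary.

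**Keywords:** Concept Drift, Resource Allocation, Model Deployment, MLOps, Competitive Analysis

## 1 Introduction

Deployed ML models lose accuracy as the data they serve moves away from the data they were trained on. When inference runs on client devices, restoring accuracy takes two resources: compute, to train on recent data, and communication, to deliver the result. Neither is useful without the other.

The right expenditure depends on quantities the provider rarely knows. A change in the data may last for an hour or a year, affect one client or all of them, and be cheap or impossible to learn. Even a high observed loss is ambiguous. The task may have become harder, the server may be undertrained, or a good model may not yet have reached the client.

We show that the provider can act well without resolving this ambiguity. We compare an uninformed provider with the best joint training and deployment schedule chosen in hindsight. We determine the worst-case ratio exactly for deterministic policies that serve clients directly, and up to a factor $O(\log\log n)$ for randomized policies on arbitrary networks.

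### 1.1 Related Works

Our starting point is the framework of Beytur, Vikalo, Chan and de Veciana [1]. There, concepts have i.i.d. durations with a known law, the mean learning curve is known and convex, and every change is observed and erases all progress. Training and deployment are optimized separately, over static policies. The authors note that the unrestricted optimum would require each concept's duration and learning curve. That optimum is our benchmark. Cost-aware retraining is also studied in [2–4], where the proposed rules are evaluated empirically, and in [5] under a bound on the drift. We are not aware of an earlier competitive guarantee for joint training and deployment.

Balancing expenditure against accumulated loss is a classical idea. It underlies rent-or-buy algorithms [6], TCP acknowledgment [7] and speed scaling [8], and our deployment counters in Section 3 follow [7]. Competitive policies are also known for the age of information on a single link [9]. There, one update restores full freshness. In our setting the value of an update is an unknown function of the whole training history.

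The network problem is related to online problems with delay. If every request announces its future delay cost, ratio $2D$ is achievable on trees of depth $D$ [10], and $O(\log n)$ for network design [11]. Without announcements, the ratio is $\Omega(\sqrt n)$ even with randomization [12], and this is nearly tight [13, 14]. Those models require a new transmission from the root to serve a request. Ours has no announcements, but a stored checkpoint can be forwarded later, which makes a nearly logarithmic ratio possible. Our construction uses the tree embedding of [15] and the binary indexing of [16]. Our network lower bound adapts the diamond graphs of [17].

### 1.2 Contributions

1. We give a framework that covers sudden, gradual, partial and client-specific drift. It needs no probability law, convexity or change detection.
2. For directly served clients, we prove that the optimal deterministic competitive ratio is exactly 3 (Theorems 3.3 and 3.6). The same policy has ratio $D+2$ on trees of depth $D$.
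3. For arbitrary networks, we prove that the optimal randomized ratio is $O(\log n\log\log n)$ and $\Omega(\log n)$ (Theorems 4.2 and 4.3). The upper bound is independent of the horizon, the losses and the link costs.

Section 2 presents the model. Section 3 treats training together with deployment over trees. Section 4 treats general networks, and Section 5 concludes. Proofs are in Appendix A.

## 2 A Framework for Resource Allocation under Arbitrary Concept Drift

A server $o$ and $n$ clients are the nodes of a connected undirected graph. Sending a model over link $f$ costs $\kappa_f>0$, and $d$ denotes the resulting shortest-path distance. A pure relay is a client whose loss is zero. *Direct deployment* is the case of a star centered at $o$.

Let $E(t)$ be the compute used for training up to time $t$, at price $\sigma>0$ per unit. The function $E$ is nondecreasing and right-continuous, with $E(0)=0$. We describe the server's checkpoint at time $\tau$ by its *profile*

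$$x_\tau(r)=E(\tau)-E(\min\{r,\tau\}),\qquad r\ge0,$$

which records how much of its training took place after time $r$. Later checkpoints have pointwise larger profiles.

Every node stores, uses and may forward the newest checkpoint it has received. The *stamp* $s_v(t)$ is the time at which the checkpoint held by $v$ was taken. Stamps start at 0, and $s_o(t)=t$.

An *environment* specifies the loss rate $\ell_v(t,x)\ge0$ of client $v$ at time $t$ under a model with profile $x$. It is measurable in $t$, and $\ell_v(\cdot,0)$ is locally integrable. The one structural requirement is

$$x\ge x'\text{ pointwise}\quad\Longrightarrow\quad \ell_v(t,x)\le \ell_v(t,x'). \tag{1}$$

Sudden drift with change times $0=T_1<T_2<\cdots$, where $T_i\to\infty$, is the case

$$\ell_v(t,x)=G_{i,v}\big(x(T_i)\big),\qquad t\in[T_i,T_{i+1}), \tag{2}$$

for nonincreasing curves $G_{i,v}$. Every sample path of the model in [1] has this form.

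For gradual or partial drift, give checkpoint $\tau$ the loss $g_{v,t}\big(\int_{(0,\tau]} k_{v,t}(r)\,dE(r)\big)$. Here $g_{v,t}$ is any nonincreasing curve, and the relevance $k_{v,t}(r)\ge0$ of data from time $r$ is nondecreasing in $r$. This satisfies (1), as do sums of such terms.

A *schedule* on $[0,T]$ consists of $E$ and finitely many transmissions. Write $\Lambda(t)=\sum_v\int_0^t\ell_v(r,x_{s_v(r)})\,dr$ for its cumulative loss and $K$ for its communication cost. Omitting the argument $T$, its total cost is

$$C=\Lambda+\sigma E+K.$$

An *online policy* knows the network and the prices, and observes only the losses its clients have incurred so far. It is *$\rho$-competitive* if $\mathbb E[C]\le\rho C^*+c$ for every environment, horizon and benchmark schedule, where $c$ depends on none of these. Stars denote benchmark quantities. All our upper bounds have $c=0$.

Our assumptions are therefore the following:

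- Adding training, or moving it to more recent data, does not increase the loss.
- Compute is elastic and transmissions are instantaneous.
- The losses of deployed models are observed.
- The environment is fixed before the policy makes any random choices.

We next ask what ratio is achievable when models follow a fixed distribution tree (Section 3), and when the provider must also route them (Section 4).

## 3 Optimizing Training and Deployment under Unknown Drift

**Training in proportion to loss.** All our policies train according to $E(t)=\alpha\Lambda(t)$ for a constant $\alpha>0$. We first show that this rule pays for every loss that cannot be blamed on deployment.

Fix a benchmark. Let $S_\tau$ be the set of clients that receive its checkpoint $\tau$ during $[0,T]$. Call a time $t$ *covered* if $x_t\ge x_t^*$. Let $\hat\tau$ be the first covered time at or after $\tau$, or $\infty$ if there is none. Client $v$ is *behind* at time $t$ if

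$$v\in S_\tau\quad\text{and}\quad s_v(t)<\hat\tau\le t\qquad\text{for some }\tau. \tag{3}$$

These notions are used only in the analysis.

**Lemma 3.1 (Separation of Training and Deployment).** *Suppose $E(t)=\alpha\Lambda(t)$ for all $t$. Under any deployment rule, the total loss $X$ incurred by clients while they are not behind satisfies*

$$X\le\Lambda^*+E^*/\alpha .$$

The proof views the benchmark's training as work arriving at a queue served by the policy's training. A time is covered exactly when the queue is empty. Details are in Appendix A.1.

**Deployment over a tree.** Suppose the network is a tree of depth $D$ rooted at $o$. Let $N_f$ count the transmissions over link $f$.

**Definition 3.2 (Loss-Proportional Policy).** Fix $\alpha>0$ and thresholds $\theta_f>0$. Train according to $E(t)=\alpha\Lambda(t)$. Each link $f$ keeps a counter of the loss incurred by the clients below it. When the counter reaches $\theta_f$, the upper endpoint sends its model to the lower endpoint and the counter is emptied.

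**Theorem 3.3 (Competitiveness of the Loss-Proportional Policy).** *For every environment, horizon and benchmark,*

$$\Lambda\le\Lambda^*+\frac{E^*}{\alpha}+\sum_f\theta_fN_f^*,\qquad E\le\alpha\Lambda,\qquad \sum_f\theta_fN_f\le D\Lambda. \tag{4}$$

*With $\alpha=1/\sigma$ and $\theta_f=\kappa_f$, it follows that $\Lambda\le C^*$ and $C\le(D+2)C^*$. In particular, the policy is 3-competitive for direct deployment.*

The proof, in Appendix A.2, charges the loss of clients that are behind to the benchmark's transmissions. Since (4) keeps the resources separate, it also gives a guarantee under hard budgets.

**Corollary 3.4 (Budget Constraints).** *Consider direct deployment with loss target $\Lambda_0$, training budget $B_e$ and deployment budget $B_d$, all positive. Set $\alpha=B_e/(\sigma\Lambda_0)$ and $\theta_f=\kappa_f\Lambda_0/B_d$. If some schedule satisfies*

$$\frac{\Lambda^*}{\Lambda_0}+\frac{\sigma E^*}{B_e}+\frac{K^*}{B_d}\le1,$$

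*then the policy achieves $\Lambda\le\Lambda_0$, $\sigma E\le B_e$ and $K\le B_d$.*

This follows by substitution in (4). For example, a loss target that a clairvoyant provider can meet is met within a factor $1+\varepsilon$ using $2(1+1/\varepsilon)$ times its budgets. The parameters depend only on ratios, so the statement applies equally to time averages.

**Corollary 3.5 (Noisy Feedback and Limited Training Speed).**

*(a) Suppose the policy sees only error reports. Client $v$ emits them as a point process of intensity $\ell_v(t,x_{s_v(t-)})/\eta$, and no two are simultaneous. Let the policy count each report as loss $\eta$ and train before transmitting. If every $\theta_f$ is an integer multiple of $\eta$, then (4) holds in expectation.*

*(b) Under sudden drift (2), let the policy train at rate $\min\{M,\alpha\Lambda'(t)\}$. Then (4) holds against every benchmark whose training rate is at most $M$.*

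The proof is in Appendix A.3. By part (b), the factor 3 and the budget guarantee hold on every sample path of the model in [1], although the policy never observes a concept change.

**Theorem 3.6 (Optimality of the Factor 3).** *No deterministic online policy is $\rho$-competitive for any $\rho<3$, even with one client.*

The proof, in Appendix A.4, builds one environment for each of the three explanations of a high loss given in the introduction. The policy cannot distinguish them.

## 4 Deployment Optimization over Arbitrary Networks

In a general network, the benchmark can send each checkpoint along a multicast tree tailored to the clients that will need it. Embedding the network in a tree and applying Theorem 3.3 would lose one logarithm for the embedding and another for the depth.

We avoid this product through *subscriptions*. A client, or a group of clients, that keeps incurring loss subscribes to a larger group. The embedded tree is used only to establish subscriptions. Later checkpoints reach the subscribers, who are now known, along a spanning tree computed in the true metric.

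Throughout, $n\ge4$ and logarithms are base 2. Models are sent along shortest paths.

### 4.1 The Subscription Policy

**Clusters.** Divide the clients into *bands* $\{v:R/2<d(o,v)\le R\}$, where $R$ ranges over the integer powers of two. Each nonempty band is handled separately.

By [15], for any metric $d$ on at most $n$ points one can sample in polynomial time an ultrametric $\delta\ge d$ such that

$$\mathbb E[\delta(y,y')]\le O(\log n)\,d(y,y')\quad\text{for all }y,y'. \tag{5}$$

Sample such a $\delta$ for the band and replace it by $\min\{\delta,2R\}$, which retains these properties.

Let $L$ be the least power of two with $L\ge2\log n$. Independently of $\delta$, choose $H$ uniformly from $\{L/2,\dots,L-1\}$, and put

$$w_j=2R\cdot2^{j-H},\qquad 0\le j\le H.$$

The *clusters* of level 0 are the single clients. Those of level $j\ge1$ are the classes of the equivalence relation $\delta\le w_j$. Clusters of different levels are regarded as distinct. They form a tree whose *top*, at level $H$, is the whole band. A level-$j$ cluster has diameter at most $w_j$.

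Fix one client in each cluster as its *center*. Write $c^j$ for the level-$j$ ancestor of a cluster or client $c$.

**Counters.** For $m\ge1$, let $h(m)$ be the largest power of two dividing $m$, and put $m^-=m-h(m)$. A cluster $u$ of level $m$ *owns* the following counters:

- A *mark counter* of capacity $w_m$. The cluster is *marked* when this counter is full.
- If $m\ge1$, a counter $(u,c)$ of capacity $w_j$ for each descendant $c$ of level $j\in[m^-,m)$.

A descendant $c$ of level $m^-$ *subscribes* to $u$ when all the counters $(u,c^j)$, $m^-\le j<m$, are full.

**Reach.** The *chain* of a cluster $c$ starts at $c$ and repeatedly moves to the highest cluster to which the current one subscribes. It ends at a cluster with no subscription, say of level $j$. The *reach* $\lambda(c)$ is $j+1$ if that cluster is marked and $j$ otherwise.

**Definition 4.1 (Subscription Policy).** Train according to $E(t)=\Lambda(t)/\sigma$, and start with all counters empty. For a client $v$, let $m=\lambda(v)$ and $u=v^m$. If the chain of $v$ ends at an unmarked cluster, the loss of $v$ enters the mark counter of $u$. Otherwise it enters the lowest nonfull counter $(u,v^j)$ with $m^-\le j<m$.

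Counters that reach capacity are declared full one at a time, with the following effects.

1. *Mark.* When a cluster other than the top becomes marked, its center copies the model of its parent's center.
2. *Join.* New subscribers of a cluster $u$ are taken one by one. The center of each copies the model of the nearest node among the centers of $u$ and its earlier subscribers.
3. *Broadcast.* After a mark or join, every cluster whose reach has increased sends its center's model to the centers of its subscribers. It uses a minimum spanning tree of these centers under $d$. Higher levels act first.
4. *Reset.* When the top becomes marked, let $U$ consist of the clusters that are marked and have only marked ancestors. The server sends its current checkpoint to the top's center, and it is passed from parent to child through the centers of $U$. All counters owned by clusters in $U$ are then emptied.

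Appendix A.5 verifies that the required nonfull counter always exists.

### 4.2 Performance Guarantees

**Theorem 4.2 (Competitiveness on Arbitrary Networks).** *For every network, environment, horizon and benchmark, the subscription policy satisfies*

$$\mathbb E[\Lambda]=\sigma\,\mathbb E[E]\le\Lambda^*+\sigma E^*+O(\log n\log\log n)\,K^*,$$

$$\mathbb E[K]\le O(\log n)(\Lambda^*+\sigma E^*)+O(\log n\log\log n)\,K^*.$$

*The constants are absolute. Hence the policy is $O(\log n\log\log n)$-competitive.*

The proof rests on two counts. Each cluster appears in only $O(\log\log n)$ counters, so the distortion of the embedding is paid only that many times. Broadcasts are more frequent, but their cost can be compared with the benchmark's multicast trees in the true metric. The random choice of $H$ controls the extra cost at cluster boundaries. The complete proof is in Appendix A.5.

**Theorem 4.3 (Lower Bound for Networks).** *For every $n\ge4$ there is a network with $n$ clients on which every randomized online policy has competitive ratio at least $\frac14\lfloor\log_4n\rfloor$. This holds even if the policy observes the full loss functions up to the present.*

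The proof is in Appendix A.6.

## 5 Conclusion

A provider that observes only its own losses can stay within a factor 3 of a clairvoyant one by spending equally on loss, training and direct deployment. Over arbitrary networks, stored checkpoints keep the factor nearly logarithmic. Neither result requires a model of the drift.

We have not closed the $\log\log n$ gap between Theorems 4.2 and 4.3, or determined the best randomized ratio for direct deployment. Assumption (1) also excludes recurring concepts for which an old checkpoint is better than a new one.

## A Technical Appendices

### A.1 Proof of Lemma 3.1

Put $\phi=E-E^*$ and $\mu(t)=\sup_{r\le t}\phi(r)$. By the definition of a profile, $t$ is covered exactly when $\phi(t)=\mu(t)$. Both functions are right-continuous, so $\hat\tau$ is well defined. Let $W$ be the set of uncovered times in $[0,T]$.

We bound the training done in $W$ by the standard reflection argument for queues. The measure $d\mu$ is the image of Lebesgue measure under the first-passage map $y\mapsto t_y=\inf\{t:\phi(t)>y\}$, $y\ge0$. Each finite $t_y$ is covered, because $\phi(t_y)\ge y$ and $\phi\le y$ before $t_y$. Thus $d\mu$ gives no mass to $W$.

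Since $E^*$ is nondecreasing, we also have $d\mu\le dE$. Therefore

$$\int_{[0,T]\setminus W}dE\ \ge\ \mu(T)\ \ge\ E(T)-E^*(T),\qquad\text{so}\qquad\int_WdE\le E^*(T). \tag{6}$$

As $E=\alpha\Lambda$, the loss incurred during $W$ is at most $E^*/\alpha$.

Now let $t$ be covered, let $v$ not be behind at $t$, and put $\tau=s_v^*(t)$. If $\tau=0$, the benchmark's profile is zero. Otherwise $v\in S_\tau$ and $\hat\tau\le t$, so the failure of (3) gives $s_v(t)\ge\hat\tau$. Hence

$$x_{s_v(t)}\ge x_{\hat\tau}\ge x^*_{\hat\tau}\ge x^*_\tau .$$

In both cases, (1) bounds the policy's loss rate at $v$ by the benchmark's. These losses total at most $\Lambda^*$. ∎

### A.2 Proof of Theorem 3.3

Suppose $v$ is behind at $t$, with $\tau$ as in (3). Since $s_v(t)<\hat\tau\le s_o(t)$, some link $f$ on the path from $o$ to $v$, with upper endpoint $p$ and lower endpoint $c$, satisfies

$$s_c(t)<\hat\tau\le s_p(t). \tag{7}$$

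Charge the loss to the pair $(f,\tau)$. The benchmark sent $\tau$ over $f$, because $v\in S_\tau$. Thus at most $N_f^*$ charged pairs involve $f$.

All loss charged to $(f,\tau)$ enters the counter of $f$. Once (7) holds, the next transmission over $f$ makes it false forever. The pair is therefore charged at most $\theta_f$. Together with Lemma 3.1, this proves the first inequality of (4).

The second inequality holds by definition. The third holds because each unit of loss enters at most $D$ counters. ∎

### A.3 Proof of Corollary 3.5

**(a)** The expected total weight of the reports is $\mathbb E[\Lambda]$. This gives the last two inequalities of (4). For the first, split the reports $(v,t)$ into three groups.

The first group consists of reports with $x_{s_v(t-)}\ge x^*_{s_v^*(t-)}$. This condition is predictable, so by (1) their expected weight is at most $\Lambda^*$.

The second group consists of the remaining reports at uncovered times. The proof of (6) allows jumps, so their weight is at most $E^*/\alpha$.

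For any other report, $\tau=s_v^*(t-)$ satisfies $v\in S_\tau$ and $s_v(t-)<\hat\tau\le t$, as in A.1. Charge it as in A.2, using client stamps just before $t$ and server stamp $t$. Counters never overshoot, and training precedes transmission. Hence each pair $(f,\tau)$ again receives at most $\theta_f$.

**(b)** Redefine a time $t$ in concept $i$ to be covered if $E(t)-E(T_i)\ge E^*(t)-E^*(T_i)$. Define $\hat\tau$ and (3) accordingly. We verify the conclusion of Lemma 3.1.

The policy's total loss rate is nonincreasing within a concept. The speed limit therefore binds only on an initial interval of the concept. That interval is covered, because the benchmark cannot train faster. At uncovered times the policy thus trains at rate $\alpha\Lambda'$.

Let $t'$ be the supremum of the uncovered times up to $T$ in concept $i$, if there are any. By continuity, the training done at those times is at most

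$$E(t')-E(T_i)\le E^*(t')-E^*(T_i).$$

Summing over $i$ bounds the loss at uncovered times by $E^*/\alpha$.

Suppose $v$ is not behind at a covered time $t$ in concept $i$, and put $\tau=s_v^*(t)$. If $\tau\le T_i$, then $x^*_\tau(T_i)=0$. Otherwise $\tau\le\hat\tau\le s_v(t)\le t$ all lie in concept $i$. In both cases $x_{s_v(t)}(T_i)\ge x^*_\tau(T_i)$, so the policy's loss rate is at most the benchmark's. The argument of A.2 now applies unchanged. ∎

### A.4 Proof of Theorem 3.6

Let the single link have cost $\kappa$. Show the policy the constant loss rate 1 on $[0,T]$. It responds with a training function $E$, a number $N$ of deployments and a stamp function $s(t)$, at cost

$$C=T+\sigma E(T)+\kappa N.$$

Treat these as fixed. Each environment below satisfies (1) and gives this schedule loss rate 1, so the policy behaves identically in all three.

*Training is useless.* Let $\ell\equiv1$. Doing nothing costs $T$.

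*Training is insufficient.* Let $Y=E(T)+1$ and

$$\ell(t,x)=\frac{(Y-x(0))^+}{Y-E(s(t))}.$$

Training $Y$ units by time $\varepsilon$ and deploying once costs at most $\sigma Y+\kappa+\varepsilon Y$.

*Deployment is mistimed.* Let

$$\ell(t,x)=\big(1-x(s(t))/\varepsilon\big)^+.$$

For each of the at most $N+1$ values $r$ of $s(\cdot)$, train $\varepsilon$ units during $(r,r+\varepsilon]$ and then deploy. The loss vanishes unless $t<s(t)+\varepsilon$. The cost is therefore at most $(N+1)(\kappa+\sigma\varepsilon+\varepsilon)$.

For small $\varepsilon$, one of the three environments has a benchmark with

$$C^*\le\min\{T,\sigma E(T),\kappa N\}+\sigma+\kappa+1\le C/3+\sigma+\kappa+1.$$

Since $C\ge T$ and $T$ is arbitrary, no ratio below 3 is possible. ∎

### A.5 Proof of Theorem 4.2

In Steps 1–5 we fix a band. There, $\Lambda_R$, $X_R$ and $K_R$ denote its loss, its loss from clients that are not behind, and the cost of the transmissions it initiates.

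Let $b(u)$ be the time of the last reset of cluster $u$, initially 0. An *epoch* of $u$ is an interval $(b,b']$ between consecutive values of $b(u)$. The last epoch ends at $T$.

**Step 1: Structure of the policy.**

*(i) The counter required by Definition 4.1 exists.* The map $m\mapsto m^-$ deletes the lowest binary 1 of $m$. If the chain of $v$ ends at level $j$, its levels are therefore exactly $j,j^-,(j^-)^-,\dots,0$.

Suppose the last cluster is marked. Then $j<H$, since the top is unmarked between events. For $m=j+1$, the number $m^-$ is obtained from $j$ by deleting its trailing ones. Thus $v^{m^-}$ lies on the chain and has no subscription above level $j$. It does not subscribe to $v^m$, so one of the relevant counters is not full.

*(ii) If $(u,c)$ is nonempty, then $c$ and its ancestors strictly below $u$ are marked. Consequently, every cluster $c^j$ with $j<\lambda(c)$ is marked.* The second statement follows from the first by following the chain.

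The first is preserved when loss enters $(u,c)$, since that loss comes from a client $v\in c$ whose reach is the level of $u$. It is also preserved by a reset. If $u\in U$, the counter is emptied. If $u\notin U$, no descendant of $u$ is in $U$.

*(iii) A reset with $c\notin U$ changes neither $\lambda(c)$ nor $b(c^{\lambda(c)})$.* By (ii), $\lambda(c)\le H$ and $c^{\lambda(c)}\notin U$, since otherwise $c\in U$. Hence no cluster on the chain of $c$ is reset.

*(iv) A cluster $u$ of level $m\ge1$ broadcasts at most $h(m)$ times per epoch.* Each step of its chain adds a new lowest binary 1, so $m\le\lambda(u)\le m+h(m)$. It remains to check that reach does not decrease within an epoch.

A mark or a first subscription cannot decrease it. Suppose the highest subscription of a cluster moves from level $m_1$ to level $m_2>m_1$. Since $m_1^-=m_2^-$, we have $m_2\ge m_1+h(m_1)$, which is at least the old reach. Every chain through that cluster inherits its reach. Resets are covered by (iii).

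*(v) Between events, the centers of $u$ and of all its subscribers have stamps at least $b(u^{\lambda(u)})$.* Stamps never decrease, and the center of any cluster $u$ has stamp at least $b(u)$. After a reset, clusters in $U$ have no marks, subscriptions or subscribers, so the claim holds for them. It persists for the others by (iii).

After a mark or join, argue downward by level. There are three cases for the center of $u$:

- If $u$ is unmarked and has no subscription, the required stamp is $b(u)$.
- If $u$ is marked and has no subscription, the required stamp is $b(p)$, where $p$ is its parent. The center obtained such a stamp when $u$ was marked. The parent has not been reset since, as that would have reset $u$.
- If $u$ has a subscription, use the claim for the highest cluster to which it subscribes.

The subscribers of $u$ obtain the required stamp when they join, and again by broadcast whenever $\lambda(u)$ increases. This proves (v).

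**Step 2: Loss.**

Consider a benchmark checkpoint $\tau$ for which $S_\tau$ meets the band. Fix an ordering $y_1,\dots,y_k$ of the clients of $S_\tau$ in the band. It will be chosen in Step 6, independently of the policy's randomness. Put

$$P(\tau)=R+\sum_{i<k}d(y_i,y_{i+1}).$$

A *level-$j$ run* is a maximal block of consecutive points lying in one level-$j$ cluster. Let $q_j(\tau)$ be $w_j$ times the number of such runs. At most $q_j(\tau)/w_j$ clusters of level $j$ meet $S_\tau$. Sums over $\tau$ below range over these checkpoints.

Fix a cluster $u$ and one of its epochs. Let $\mathcal T$ be the set of checkpoints $\tau$ with $\hat\tau$ in this epoch. Call a cluster *touched* if it meets $S_\tau$ for some $\tau\in\mathcal T$.

Loss entering a counter owned by $u$ comes from a client $v$ with $v^{\lambda(v)}=u$. By (v), $s_v(t)\ge b(u)$. If $v$ is behind because of $\tau$, then $b(u)<\hat\tau\le t$, so $\tau\in\mathcal T$. This gives the key property:

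> (∗) If $c$ is untouched, all loss entering $(u,c)$ during the epoch comes from clients that are not behind. The same holds for the mark counter of $u$ if $u$ is untouched.

Every counter receives at most its capacity in an epoch of its owner, and each $\hat\tau$ lies in at most one such epoch. A level-$j$ cluster $c$ has one mark counter and appears in at most $\log L$ counters $(u,c)$. Indeed, for each of the $\log L$ possible values of $h(m)$, at most one $m$ satisfies $m^-\le j<m$. Hence

$$\Lambda_R\le X_R+(1+\log L)\sum_\tau\sum_{j=0}^Hq_j(\tau). \tag{8}$$

**Step 3: Marks, resets and joins.**

Marking a level-$j$ cluster costs at most $2w_j$, and so does reaching its center in the subsequent reset. Charge both to the loss $w_j$ in its mark counter.

When $c$ joins $u$, let $c'$ be the highest cluster on the path from $c$ to $u$, excluding $u$, that contains no earlier subscriber of $u$. Let $j$ be its level. The parent of $c'$ is either $u$ or contains an earlier subscriber, so the join costs at most $2w_j$. Charge it to the full counter $(u,c')$. This counter is charged at most once per epoch of $u$.

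These transmissions therefore cost at most $4\Lambda_R$ in total.

**Step 4: Broadcasts.**

Fix $u$ of level $m$ and an epoch. Let $X_u$ be the loss that enters its counters during the epoch from clients that are not behind. At any time in the epoch, the following edges connect all its subscribers' centers to its own center.

- For each $\tau\in\mathcal T$ and each level-$m$ run inside $u$, take the path through the run. Attach it to the center of $u$ at cost at most $w_m$.
- Attach the center of each touched subscriber to a point of these paths inside that subscriber, at cost at most $w_{m^-}$.
- Consider each untouched cluster $c$, of level $j<m$, on the path from a subscriber to $u$. If its parent is touched, attach the center of $c$ to a point of the paths inside the parent. Otherwise attach it to the parent's center. The cost is at most $2w_j$.

For each cluster in the last item, $(u,c)$ is full. By (∗), those edges cost at most $2X_u$ altogether.

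A minimum spanning tree on a set of points in a metric costs at most twice any connected graph containing them. Apply (iv) and sum over all clusters and epochs. At a fixed level, each run of each $\tau$ is counted at most once, and so is each level-$m^-$ cluster meeting $S_\tau$. The quantities $X_u$ sum to at most $X_R$, and $h(m)\le L/2$. Together with Step 3, this gives

$$K_R\le4\Lambda_R+2LX_R+2\sum_\tau\sum_{m=1}^Hh(m)\big[P(\tau)+q_m(\tau)+q_{m^-}(\tau)\big]. \tag{9}$$

**Step 5: Expectations.**

The sums over $\tau$ in (8) and (9) depend on the policy only through $\delta$ and $H$. Fix $\tau$ and omit it from the notation. Since $2^H\ge n$, we have $q_0\le nw_0\le2R\le2P$.

For $1\le j\le H$ we have $q_j=p_{H-j}$, where

$$p_a=2R\,2^{-a}\Big(1+\#\{i:\delta(y_i,y_{i+1})>2R\,2^{-a}\}\Big),\qquad a\ge0.$$

The variables $p_a$ are independent of $H$. Summing geometric series and using (5),

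$$\mathbb E\sum_ap_a\le4R+2\sum_i\mathbb E[\delta(y_i,y_{i+1})]=O(\log n)\,P. \tag{10}$$

Each power of two $h<L$ equals $h(m)$ for exactly $L/(2h)$ values $m\in[1,L)$. Thus $\sum_{m=1}^{L-1}h(m)=(L/2)\log L$. As $H$ is uniform on $L/2$ values, it follows that

$$\mathbb E\big[h(H-a)\,\mathbf 1\{H-a\ge1\}\big]\le\log L\qquad\text{for every }a\ge0.$$

In the inner sum of (9), the coefficient of $q_0$ is less than $L$. For $j\ge1$, the coefficient of $q_j$ is $h(j)+\sum_{m\le H:\,m^-=j}h(m)$. This is less than $2h(j)$, since the summands are distinct powers of two below $h(j)$. By independence and (10), the inner sum has expectation at most

$$\tfrac L2(\log L)P+2LP+2\log L\cdot\mathbb E\sum_ap_a=O(\log n\log\log n)\,P.$$

By (10), the same bound holds for $(1+\log L)\,\mathbb E\sum_jq_j$.

**Step 6: Summing over bands.**

The links that carry benchmark checkpoint $\tau$ form a connected subgraph containing $o$ and $S_\tau$. Let $K_\tau^*$ be its cost, so that $\sum_\tau K^*_\tau\le K^*$. Take a closed walk from $o$ through $S_\tau$ of length at most $2K_\tau^*$, viewing links as line segments. Order the clients of $S_\tau$ in each band by their first visits.

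For the band with parameter $R$, let $A_R=\{z:R/4<d(o,z)\le2R\}$. Consider the part of the walk from $y_i$ to $y_{i+1}$. If it stays in $A_R$, its length there is at least $d(y_i,y_{i+1})$. If it leaves $A_R$, its length there is at least $R/2\ge d(y_i,y_{i+1})/4$. The part from $o$ to $y_1$ has length at least $R/4$ in $A_R$.

Thus $P(\tau)$ is at most four times the length of the walk inside $A_R$. Each point lies in at most three of the sets $A_R$, so the sum of $P(\tau)$ over all bands is at most $24K_\tau^*$.

Finally, Lemma 3.1 gives $\sum_RX_R\le\Lambda^*+\sigma E^*$ for every outcome of the policy's randomness. Sum (8) and (9) over the bands and apply Step 5. Since $\sigma E=\Lambda$, the theorem follows. ∎

### A.6 Proof of Theorem 4.3

Let $k=\lfloor\log_4n\rfloor$. The graph $G_0$ is a single link of cost 1 incident to $o$. Obtain $G_i$ from $G_{i-1}$ by replacing every link with two parallel paths, each made of two links of half the cost. The network is $G_k$, which has at most $4^k$ clients. Pad it with loss-free leaves if necessary.

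Let $\Pi_0=G_0$. Obtain the path $\Pi_i$ from $\Pi_{i-1}$ by choosing one of the two replacements of each link, independently and uniformly.

Consider a period $[r,r+k+1)$. For $1\le i\le k$, each of the $2^{i-1}$ midpoints added to the path at step $i$ has loss rate $\mathbf 1\{x(r)=0\}$ during $[r+i,r+i+1)$. All other losses are zero. This satisfies (1). The benchmark trains $\varepsilon$ units just after $r$ and sends the result along $\Pi_k$ before time $r+1$. Its cost is $1+\sigma\varepsilon$.

Fix a deterministic policy. Call a link *used* once it has carried a checkpoint with $x(r)>0$. For a link of $\Pi_{i-1}$, consider the two branches of $G_k$ arising from its two replacements. Let $\beta$ and $\beta'$ be the cost of the links used strictly before $r+i$ in the chosen and the unchosen branch. The choice is still hidden then, so $\mathbb E[\beta]=\mathbb E[\beta']$.

Either the chosen midpoint incurs loss 1, or it is joined to $o$ by used links before $r+i+1$. The latter requires used links of cost at least $2^{-i}$ inside its branch. Let $\gamma$ be the midpoint's loss plus the cost of links newly used in that branch during $[r+i,r+i+1)$. Then $\gamma\ge2^{-i}-\beta$, and hence

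$$\mathbb E[\gamma+\beta']\ge2^{-i}.$$

Sum over all $i$ and all links of $\Pi_{i-1}$. The right sides total $k/2$. The terms $\gamma$ total at most the policy's cost in the period. So do the terms $\beta'$, because the unchosen branches share no links. The policy's expected cost in the period is therefore at least $k/4$.

Averaging extends this bound to randomized policies. Repeating the period with independent paths removes any additive constant, and letting $\varepsilon\to0$ completes the proof. ∎
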